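# Probe, Track, Insert: Minimax Regret for Lifelong Linear Bandits without Task Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that plays $N$ linear bandit tasks one after another, each for $\tau$ rounds, on an ellipsoid in $\mathbb R^d$. The task parameters lie in an unknown subspace of dimension $m$. The known lower bound on the total regret is $\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$. Existing algorithms approach it only when the tasks are diverse, and without that assumption the best bound contains a term of order $(N\tau)^{2/3}$. We close this gap with a polynomial-time algorithm that matches the lower bound in all four parameters, up to logarithmic factors. It needs no diversity, no lower bound on the norms of the parameters and no knowledge of $m$, and the tasks may be chosen by an adaptive adversary. We also show that some restriction on the action set is necessary: on certain finite action sets, every algorithm has polynomially larger regret, even when $m=1$.

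## 1 Introduction

A learner that meets many related bandit problems should find the later ones easier. A standard model of relatedness is a shared linear representation, in which the reward parameters of all tasks lie in one low-dimensional subspace [8, 10, 18, 21, 22]. In this paper we determine how much this structure is worth when the tasks arrive in sequence and nothing else is assumed about them.

**Model Overview** - The learner plays $N$ stochastic linear bandits in dimension $d$. Each lasts $\tau$ rounds and is never revisited. Their parameters span a subspace of dimension at most $m$. Treating the tasks separately costs $\tilde O(Nd\sqrt\tau)$ regret, whereas a learner that is given the subspace pays $\tilde O(Nm\sqrt\tau)$.

**Model Motivations** - Most guarantees for this model assume *task diversity*, meaning that the early tasks already excite every direction of the subspace. The learner can then estimate the subspace once and reuse it. The assumption fails, for example, in a recommendation service where a new kind of user appears late, or where one preference is weak or rare.

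Duong, Wang and Zhang [8] gave the first nontrivial guarantee without diversity. For ellipsoidal action sets and parameter norms bounded away from zero, they obtain
$$\tilde O\big(Nm\sqrt\tau+N^{2/3}\tau^{2/3}dm^{1/3}+Nd^2+\tau md\big).\tag{1}$$
The lower bound is $\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$ [10, 21]. This left open whether the larger terms in (1) are the price of giving up diversity.

**Key Contributions:**

**1. The Probe-Track-Insert (PTI) Algorithm** - A task normally plays only three small families of directions: an archive that only grows, a tracker of $m+1$ directions that is passed from task to task, and a few random probes of its own. The probes move the tracker towards what the archive misses, and directions found by the tracker are occasionally inserted into the archive.

**2. Minimax Regret** - PTI has regret $\tilde O(Nm\sqrt\tau+d\sqrt{mN\tau})$ for all $N,\tau,d,m$ (Theorem 1). The same bound holds when $m$ is unknown (Theorem 2). This matches the lower bound, so diversity is not needed.

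**3. Role of the Action Set** - The rate does not extend to arbitrary action sets (Theorem 4). For $m=1$ and $N=d^2$ it equals $\tilde O(d^2\sqrt\tau)$, while some finite action sets force regret $\tilde\Omega(d^{25/12}\sqrt\tau)$. This remains true when the tasks are played concurrently.

## 2 Problem Setup

**Tasks and Actions** - There is a known action set $\mathcal A\subset\mathbb R^d$. In round $s\le\tau$ of task $n\le N$, the learner chooses $a_{n,s}\in\mathcal A$ and observes $\langle a_{n,s},\theta_n\rangle$ plus noise. We assume $|\langle a,\theta_n\rangle|\le1$ for all $a\in\mathcal A$.

**Shared Representation** - The parameter $\theta_n$ is chosen when task $n$ begins. It may depend on the entire past, including the learner's earlier random choices. The only restriction is that $\dim\operatorname{span}(\theta_1,\dots,\theta_N)\le m$ almost surely, where $m\ge1$.

**Performance Metric** - The regret is
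$$R=\sum_{n=1}^N\sum_{s=1}^\tau\Big(\max_{a\in\mathcal A}\langle a,\theta_n\rangle-\langle a_{n,s},\theta_n\rangle\Big).$$

**Notation** - We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive universal constants whose values may change. Throughout, $L=\lceil\log_2(4dN\tau)\rceil$.

## 3 PTI Algorithm with Known Rank

We describe the algorithm for the unit ball. Section 3.1 reduces every ellipsoid to this case.

**Input Parameters** - Given $N,\tau,d,m$, set
$$H=NL,\qquad p=m+1,\qquad k=p+12L+\big\lceil Ld\sqrt{m/N}\big\rceil,$$
$$\sigma=\frac1{d^2H},\qquad\lambda=\ln\frac1{\sigma^2},\qquad\gamma=\frac{289d^2}{k},\qquad\eta=\frac1{40\lambda\gamma},\qquad\Theta=H+720\lambda^2\gamma .$$
Here $k$ is the number of probes, $\eta$ is the tracker's step size, and $\Theta$ controls how often directions are inserted.

**Initialization** - Two objects are carried between tasks. The *archive* is a subspace $V$, initially $\{0\}$. The *tracker* is a matrix $X\in\mathbb R^{d\times p}$ with orthonormal columns, initially arbitrary. Neither is used if $k\ge d$.

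**Measurements** - Let $F$ be a matrix whose columns have norm at most one. The procedure $\mathrm{Measure}(F,t)$ plays each column $t$ times and returns the reward sums divided by $\sqrt t$. In task $n$ its output is $F^\top z+\xi$, where $z=\sqrt t\,\theta_n$ and $\xi$ is noise.

**Phases within a task** - A task runs phases with $t=1,2,4,\dots$, each producing an estimate $\hat z$ of $z$. A *shared* phase uses and updates $(V,X)$. A *solo* phase measures all $d$ coordinates. A task switches to solo phases if its probes show that the archive misses a very large part of $z$.

> **Algorithm 1: PTI (in task $n$)**
> 1. Set $t=1$. The mode is shared if $k<d$, and solo otherwise.
> 2. Let $K=\dim V+p+k$ in shared mode and $K=d$ in solo mode. If fewer than $Kt$ rounds remain, play $0$ until the task ends.
> 3. In solo mode, set $\hat z=\mathrm{Measure}(I_d,t)$. In shared mode, obtain $(\hat z,h)$ from Algorithm 2, and switch to solo mode if $|h|>4\sqrt k$.
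> 4. If $t|\hat z|^2\ge\tau$, commit to $\hat z/|\hat z|$ until the task ends. Otherwise double $t$ and go to line 2.

> **Algorithm 2: A shared phase**
>
> Let $F$ be an orthonormal basis of $V$, and let $\Pi$ be the projection onto $V^\perp$.
> 1. *Estimate.* Set $\hat z=F\,\mathrm{Measure}(F,t)$.
> 2. *Perturb.* Draw a standard Gaussian matrix $G\in\mathbb R^{d\times p}$. Replace $X$ by a uniformly random orthonormal basis of the column space of $X+\sigma G$.
> 3. *Probe.* Draw a uniformly random $Z\in\mathbb R^{d\times k}$ with orthonormal columns. Set $h=\mathrm{Measure}(\Pi Z,t)$ and $\hat r=(d/k)Zh$.
> 4. *Track.* Set $y=\mathrm{Measure}(\Pi X,t)$ and $\tilde r=\Pi Xy$. Then replace $X$ by an orthonormal basis of the column space of $X+\eta(I-XX^\top)\hat r\,y^\top$.
> 5. *Insert.* With probability $\min\{1,|\tilde r|^2/\Theta\}$, replace $V$ by $V+\operatorname{span}(\tilde r)$.

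Apart from playing its actions, a phase takes $O(d^3)$ arithmetic operations.

### 3.1 Model Assumptions

**(A.1)** The action set is an ellipsoid $\{\Sigma a:|a|\le1\}$ with $\Sigma$ invertible. Replacing $\theta_n$ by $\Sigma^\top\theta_n$ preserves the rank. We may therefore take $\mathcal A$ to be the unit ball and $|\theta_n|\le1$, whatever the condition number of $\Sigma$.

**(A.2)** The noise variables are independent, centered and 1-sub-Gaussian, and they are independent of the learner's randomness. In particular, the noise does not depend on the action played.

### 3.2 Regret Guarantee

**Theorem 1.** *Under (A.1) and (A.2), for all $N,\tau,d,m$, Algorithm 1 satisfies*
$$\mathbb E[R]\le CL^3\Big(\underbrace{Nm\sqrt\tau}_{\text{regret with a known subspace}}+\underbrace{d\sqrt{mN\tau}}_{\text{cost of learning the subspace}}\Big).$$

### 3.3 Discussion

The second term is the regret of $m$ ordinary $d$-dimensional bandits, each played for $N\tau/m$ rounds. A learner would pay this much even if there were only $m$ distinct parameters and it were told which tasks share one. Theorem 1 says that arbitrary and adaptively chosen combinations of $m$ vectors add only the first term, up to logarithmic factors.

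### 3.4 Proof Sketch

The proof is in Appendices A and B. Let $r=\Pi z$ be the *residual* of a shared phase. Proposition 1 bounds the regret in terms of $\dim V$ and $\sum|r|^2$. There are two difficulties in controlling these quantities.

First, a missing direction may be too weak for any single task to detect, and it may enter different tasks with different signs. The tracker handles this by a noisy power iteration across tasks. We analyze it through the log-determinant of its overlap with the subspace that contains the residuals. Because the tracker has $m+1$ columns, this potential is subharmonic, so rotation-invariant noise cannot decrease it in expectation, however small the overlap is. Proposition 2 concludes that the tracker recovers all but a constant fraction of the residual energy, up to an additive term.

Second, a constant fraction of the energy can still be far too large. Insertions remove it. Inserting a constant-accuracy estimate of a residual shrinks a second determinant by a constant factor, which can happen only $O(mL)$ times (Proposition 3). Each insertion disturbs the tracker in only one dimension. The threshold $\Theta$ is chosen so that the energy accounted for by an insertion pays for this disturbance.

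## 4 PTI Algorithm with Unknown Rank

The algorithm proceeds in *runs* with guesses $\hat m=1,2,4,\dots$. A run reinitializes $(V,X)$ and executes Algorithm 1 with $\hat m$ in place of $m$, with two changes.

1. Each shared phase measures its probes a second time, which increases $K$ by $k$. With $h'$ the second output, it records $q=(d/k)\langle h,h'\rangle$.
2. After each task, the run ends if $\dim V>400\hat mL$, or if the sum of the values $q$ recorded in the run exceeds $400\hat mL\Theta$.

**Theorem 2.** *Under (A.1) and (A.2), this algorithm satisfies the bound of Theorem 1, with a larger universal constant, without being given $m$.*

### 4.1 Proof Sketch

The statistic $q$ is unbiased for $|r|^2$. The two stopping rules therefore limit the regret of a run even when its guess is too small. A run with $\hat m\ge m$ is ended with probability at most $1/4$. Details are in Appendix C.

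## 5 Lower Bounds

In this section the noise is standard Gaussian. The first bound is known [10, 21]. We prove a version for our setting in Appendix D.

**Theorem 3.** *Let $\mathcal A$ be the unit ball, $m\le\min\{d,N\}$, $\tau\ge m^2$ and $N\tau\ge md^2$. For every algorithm there is a fixed task sequence of rank at most $m$ on which*
$$\mathbb E[R]\ge c\big(Nm\sqrt\tau+d\sqrt{mN\tau}\big).$$

The second bound is new. It shows that (A.1) cannot simply be dropped from Theorem 1.

**Theorem 4.** *Let $d$ be sufficiently large, $d^2\le N\le d^{7/3}$ and $d\le\tau\le d^{10}$. There is a finite action set $\mathcal A\subset\mathbb R^d$ such that, for every algorithm, some fixed task sequence of rank one gives*
$$\mathbb E[R]\ge c\,N^{3/4}d^{7/12}\sqrt{\tau/\ln d}.$$
*The same holds if the rounds of the tasks are interleaved in any fixed order.*

The proof is in Appendix E.

## 6 Insights

**1. Insensitivity to Task Diversity** - Theorems 2 and 3 give the following.

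**Corollary 5.** *In the range of Theorem 3, the minimax regret on an ellipsoid is $Nm\sqrt\tau+d\sqrt{mN\tau}$ up to a factor $O(L^3)$. This holds for oblivious and adaptive adversaries, and whether or not $m$ is known.*

**2. Benefit of Transfer** - Ignoring logarithms, the regret per task is $(m+d\sqrt{m/N})\sqrt\tau$. It reaches the known-subspace rate once $N\ge d^2/m$, regardless of $\tau$. The bound (1) reaches that rate only if $N\ge d^3\sqrt\tau/m^2$ and $\tau\ge d^4/m^2$.

**3. Impact of the Action Set** - On an ellipsoid the learner can play any direction that its data suggest, and so can amplify a small correlation with the hidden subspace. The set in Theorem 4 consists of nearly orthogonal vectors, which blocks this amplification. As a consequence, the lower bound of [10] for concurrent tasks is not tight over general action sets.

## 7 Related Work

The closest work is [8]. Its algorithm explores fully in randomly selected tasks and runs exponential weights over a net of subspaces. We improve on it in four respects: the rate is optimal, the running time is polynomial, the parameter norms are not bounded below, and the rank may be unknown.

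Under diversity assumptions, Qin et al. [18] obtain $\tilde O(Nm\sqrt\tau+dm\sqrt{N\tau})$ for sequential tasks, and Yang et al. [22], following [21], obtain nearly minimax bounds. For concurrent tasks and general action sets, Hu et al. [10] prove $\tilde O(N\sqrt{dm\tau}+d\sqrt{mN\tau})$. Other models of transfer assume a task distribution concentrated near an affine subspace [3] or a small common set of optimal arms [1]. Low-rank reward matrices over finitely many users and arms are studied in [12, 13, 16].

Several of our tools have precedents.

- Explore-then-commit on curved action sets is due to Rusmevichientong and Tsitsiklis [19].
- Giving each participant a small share of the exploration, together with a few candidates supplied by others, is a device from multi-agent bandits [4].
- The tracker update is of Krasulina–Oja type [14, 17], and determinant potentials for such updates appear in [7, 23].
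- Adaptive amplification of a weak correlation underlies the optimal rates for bandit phase retrieval [11, 15].
- Sampling by squared residual, with a determinant bound on the number of samples, is used for online low-rank approximation by Bhaskara et al. [2].
- The last step in the proof of Theorem 4 is a soft-covering argument in the sense of Wyner [20].

The new parts of the upper bound are the analysis of the tracker on adversarial residuals in a changing subspace, and its coupling with the insertions.

## 8 Conclusions

We determined the minimax regret of lifelong linear bandits on ellipsoids up to logarithmic factors, without task diversity and with an efficient algorithm. For general action sets we showed that the rate is polynomially worse in some regimes. The exact rate for such sets remains open.

## Appendix A: Proof of Theorem 1

### A.1 Definitions and Notations

Condition on the past at the start of a phase, including the current $\theta_n$. The rounds used by the phase are then fixed. By (A.2), all coordinates of its measurement noises are independent, centered and 1-sub-Gaussian, and they are independent of the phase's random choices. Each such coordinate $\xi$ satisfies $\mathbb E\xi^2\le1$ and $\mathbb Ee^{\xi^2/4}\le\sqrt2$.

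In a shared phase, let $r=\Pi z$. Call the phase *faithful* if
$$|h|>4\sqrt k\ \Rightarrow\ |r|^2>d,\qquad\text{and}\qquad|h|\le4\sqrt k\ \Rightarrow\ |r|^2\le144d.$$
By Lemma 2 in Appendix B, a phase is unfaithful with probability at most $3e^{-k/4}\le3e^{-3L}$.

For the analysis only, we *halt* the process at the end of the first unfaithful phase. A completed phase has $t\le\tau$, so each task reaches line 2 of Algorithm 1 at most $L$ times, and there are at most $H$ phases in all. The halting event therefore contributes at most $2N\tau\cdot3He^{-3L}\le1$ to $\mathbb E[R]$.

The first phase of a task has $|r|\le1$. Every later shared phase follows a faithful phase with $|h|\le4\sqrt k$. Between the two, $t$ doubles and $V$ can only grow. Hence every shared phase of the halted process satisfies
$$|r|^2\le288d,\qquad\text{and so, by Lemma 2,}\qquad\mathbb E|\hat r|^2\le\gamma.\tag{2}$$

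We state the propositions for a single run, so that they also apply in Section 4. In Theorem 1 the whole interaction is one run. Expectations are conditional on the history before the run. Index its shared phases in the halted process by $i$, let $e_i=\tilde r_i-r_i$, and let $J$ be the final dimension of $V$. Define
$$S=\mathbb E\sum_i|r_i|^2,\qquad D=\mathbb E\sum_i|e_i|^2,\qquad\bar J=\mathbb EJ,\qquad J_0=2mL.$$
All of these are finite.

### A.2 Intermediate Propositions

**Proposition 1.** *If $k<d$, the expected regret of a run, restricted to the event that the process never halts, is at most*
$$\sqrt\tau\,\big[7H(\bar J+p+2k)+(7L+1)S\big].$$
*If $k\ge d$, it is at most $7Hk\sqrt\tau$. Neither bound uses the rank assumption.*

*Proof.* Fix a task and let $\rho=|\theta_n|$. A phase is *scheduled* when line 2 is reached. If it cannot be completed, assign the remaining rounds of the task to it. A scheduled phase then occupies at most $\min\{Kt,\tau\}$ rounds, each with regret at most $2\rho$.

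For $t=1$ its regret is at most $2K$. For $t\ge2$, let $E'$ be the squared estimation error of the preceding phase. That phase did not commit, so $\rho\sqrt{t/2}\le\sqrt{2\tau/t}+\sqrt{E'}$. Since $\min\{Kt,\tau\}$ is at most both $Kt$ and $\sqrt{Kt\tau}$,
$$2\rho\min\{Kt,\tau\}\le4K\sqrt\tau+2\sqrt{2E'K\tau}\le(6K+E')\sqrt\tau.$$
After a commitment, the regret per round is
$$\frac{|z||\hat z|-\langle z,\hat z\rangle}{\sqrt t\,|\hat z|}\le\frac{|\hat z-z|^2}{2\sqrt\tau}.$$
The regret of the task is therefore at most
$$\sqrt\tau\Big(6\sum_{\text{scheduled}}K+\sum_{\text{completed}}|\hat z-z|^2\Big).$$

A shared phase has $K\le J+p+2k$, allowing for the extra measurement of Section 4. Its conditional mean squared error is at most $|r|^2+\dim V$. A solo phase has $K=d$ and conditional mean squared error at most $d$.

When $k<d$, every task of the halted process that enters solo mode does so after a faithful phase with $|r|^2>d$. The expected number of such tasks is thus at most $S/d$, and each has at most $L$ solo phases. Summing gives the first bound. When $k\ge d$, there are at most $H$ phases and all are solo, which gives the second. ∎

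In the next two propositions, $k<d$ and the parameter $m$ used by the run is an upper bound on the rank.

**Proposition 2.** $D\le20\lambda^2\gamma\,(m+2+\bar J)+S/16+2pH.$

*Proof.* For a subspace $W$ with orthonormal basis $B$ and a matrix $X\in\mathbb R^{d\times p}$, define
$$\Phi(W,X)=\ln\det(B^\top XX^\top B),\qquad\Phi(\{0\},X)=0.$$
We use the properties of $\Phi$ in Lemma 1 of Appendix B.

Let $U_i$ be the span of the parameters of all tasks up to the one containing phase $i$, with $U_0=\{0\}$. Put $W_i=\Pi_iU_i$. This subspace is determined before phase $i$, contains $r_i$, and has dimension at most $m$.

Let $X_i^-$ be the tracker at the start of the phase, and let $X_i$ be the Gram–Schmidt basis of $X_i^-+\sigma G_i$. The algorithm uses the basis $X_iO$, where $O$ is an independent uniformly random orthogonal matrix. Expressed in the basis $X_i$, its measurement is
$$y_i=X_i^\top r_i+\zeta_i,\qquad\zeta_i=O\xi.$$
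Given the past and $G_i$, the vector $\zeta_i$ is rotation invariant, is independent of $\hat r_i$, and has $\mathbb E|\zeta_i|^2\le p$. Write
$$r_i^\perp=(I-X_iX_i^\top)r_i,\qquad u_i=(I-X_iX_i^\top)\hat r_i,\qquad x_i=\eta\langle r_i,u_i\rangle.$$
Then $\tilde r_i=\Pi_iX_iy_i$, and $X_{i+1}^-$ is an orthonormal basis of the column space of $X_i'=X_i+\eta u_iy_i^\top$.

Let $b_i=\mathbf 1\{x_i<-1/2\}$. Put $W_i^+=W_i$ if $b_i=0$, and $W_i^+=W_i\cap\{u_i\}^\perp$ if $b_i=1$. Our potential is $\Psi_i=\Phi(W_i^+,X_{i+1}^-)\le0$, with $W_0^+=\{0\}$ and $\Psi_0=0$.

*(1) Change of subspace.* Let $j_i=\dim W_i-\dim(W_i\cap W_{i-1}^+)$. Inserting a unit vector $v$ replaces $W_{i-1}$ by $(I-vv^\top)W_{i-1}$, which contains $W_{i-1}\cap\{v\}^\perp$ with codimension at most one. Thus an insertion contributes at most one to $j_i$. So does each new dimension of $U_i$, and so does the event $b_{i-1}=1$. Hence
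$$\sum_ij_i\le m+J+\sum_ib_i.\tag{3}$$

*(2) Perturbation.* The singular values of $X_i^-+\sigma G_i$ are at most $1+\sigma\|G_i\|_F$. By Lemma 1(b), orthonormalizing this matrix lowers $\Phi$ by at most $2m\sigma\|G_i\|_F$, whose mean is at most $2\sigma d^2=2/H$. Parts (d) and (a) of Lemma 1 then give
$$\mathbb E[\Phi(W_i,X_i)\mid\text{past}]\ge\Psi_{i-1}-\lambda j_i-2/H.\tag{4}$$

*(3) Update.* Condition also on $G_i$ and $\hat r_i$. If $b_i=1$, then $u_i\perp W_i^+$, so
$$\Phi(W_i^+,X_i')=\Phi(W_i^+,X_i)\ge\Phi(W_i,X_i).$$
If $b_i=0$, let $B$ be an orthonormal basis of $W_i$ and write $r_i=Bw$. Then
$$B^\top X_i'=(I+\eta B^\top u_iw^\top)B^\top X_i+\eta B^\top u_i\zeta_i^\top,\qquad\det(I+\eta B^\top u_iw^\top)=1+x_i.$$
By Lemma 1(c), the mean of $\Phi(W_i,X_i')$ over $\zeta_i$ is at least $\Phi(W_i,X_i)+2\ln(1+x_i)$.

Since $X_i^\top u_i=0$, we have $X_i'^\top X_i'=I+\eta^2|u_i|^2y_iy_i^\top$. Orthonormalizing $X_i'$ therefore lowers $\Phi$ by at most $\eta^2|u_i|^2|y_i|^2$. Define $g_i=2\ln(1+x_i)$ if $b_i=0$, and $g_i=0$ otherwise. By (2) and the independence of $u_i$ and $y_i$,
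$$\mathbb E[\Psi_i\mid\text{past},G_i]\ge\Phi(W_i,X_i)+\mathbb E[g_i\mid\text{past},G_i]-\eta^2\gamma(|r_i|^2+p).\tag{5}$$

*(4) Summation.* We have $\lambda\ge1$, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. In both cases, therefore,
$$g_i-\lambda b_i\ge2x_i-4\lambda x_i^2.$$
Given the past and $G_i$, Lemma 2 and (2) yield $\mathbb Ex_i=\eta|r_i^\perp|^2$ and $\mathbb Ex_i^2\le\eta^2\gamma|r_i|^2$.

Whether phase $i$ takes place is determined before it starts, so we may sum (4) and (5) over $i$. Using (3) and the fact that the final potential is nonpositive,
$$2\eta\,\mathbb E\sum_i|r_i^\perp|^2\le\lambda(m+\bar J)+2+5\lambda\eta^2\gamma S+\eta^2\gamma pH.$$
Finally, $e_i=\Pi_i(X_iy_i-r_i)$, so $|e_i|^2\le|r_i^\perp|^2+|\zeta_i|^2$. Substituting $\eta=1/(40\lambda\gamma)$ proves the claim. ∎

**Proposition 3.** $S\le4\Theta J_0+4D+H$ *and* $\bar J\le J_0+(9D+3H)/\Theta.$

*Proof.* Call phase $i$ *accurate* if $|r_i|\ge1$ and $|e_i|\le|r_i|/2$. We first show that, on every sample path, at most $J_0$ accurate phases make an insertion.

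Let $B$ be an orthonormal basis of the span of all task parameters on that path, and put $\Gamma_i=B^\top\Pi_iB+I/\tau$. Inserting $v=\tilde r_i/|\tilde r_i|$, which is orthogonal to $V$, gives $\Gamma_{i+1}=\Gamma_i-ff^\top$ with $f=B^\top v$.

Write $z_i=Bw$, so that $|w|^2\le\tau$. In an accurate phase, $r_i$ lies within $|r_i|/2$ of the line spanned by $v$. Hence
$$\langle f,w\rangle^2=\langle v,r_i\rangle^2\ge\tfrac34|r_i|^2,\qquad w^\top\Gamma_iw\le|r_i|^2+1\le2|r_i|^2.$$
By Cauchy–Schwarz, $f^\top\Gamma_i^{-1}f\ge3/8$, and so $\det\Gamma_{i+1}\le\frac58\det\Gamma_i$. The determinant never increases, and it falls by a factor of at most $(1+\tau)^m$ in total. The number of accurate insertions is thus at most $m\ln(1+\tau)/\ln(8/5)\le J_0$.

An accurate phase has $|\tilde r_i|^2\ge|r_i|^2/4$, and $|r_i|^2\le288d\le\Theta$. It therefore inserts with probability at least $|r_i|^2/(4\Theta)$. This gives
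$$\mathbb E\sum_{i\text{ accurate}}|r_i|^2\le4\Theta J_0.$$
Any other phase has $|r_i|^2\le4|e_i|^2+1$ and $|\tilde r_i|^2\le9|e_i|^2+3$. The first inequality completes the bound on $S$. The second bounds the expected number of the remaining insertions by $(9D+3H)/\Theta$. ∎

### A.3 Proof of Theorem 1

If $k\ge d$, the claim follows from Proposition 1 and the definition of $k$.

Otherwise, substitute Proposition 3 into Proposition 2. Using $20\lambda^2\gamma\le\Theta/36$, $H\le\Theta$ and $J_0\ge4m$,
$$D\le\frac{\Theta(m+2+J_0)+9D+3H}{36}+\frac{4\Theta J_0+4D+H}{16}+2pH\le\frac D2+\frac32\Theta J_0.$$
Hence $D\le3\Theta J_0$, and Proposition 3 gives
$$S\le34\,mL\Theta,\qquad\bar J\le58\,mL.\tag{6}$$
Since $\lambda=O(L)$ and $k\ge Ld\sqrt{m/N}$, we have $\Theta=O(NL+Ld\sqrt{N/m})$. Insert these bounds into Proposition 1 and add $1$ for the halting event. ∎

## Appendix B: Analysis of the Potential and the Probes

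**Lemma 1.** *Let $W'\subseteq W$ be subspaces with $\dim W\le m$, and let $p=m+1$. Let $X,X'\in\mathbb R^{d\times p}$, where $X$ has orthonormal columns.*

*(a) $\Phi(W,X)\le\Phi(W',X)\le0$.*

*(b) If $X'$ has the same column space as $X$ and singular values $s_1\ge\dots\ge s_p$, then $\Phi(W,X)\ge\Phi(W,X')-\sum_{l\le\dim W}\ln s_l^2$.*

*(c) If $u\in\mathbb R^d$ is fixed and $\zeta\in\mathbb R^p$ is rotation invariant with finite second moment, then $\mathbb E\,\Phi(W,X'+u\zeta^\top)\ge\Phi(W,X')$.*

*(d) If $G$ is standard Gaussian, then $\mathbb E\,\Phi(W,X+\sigma G)\ge\Phi(W',X)-\lambda(\dim W-\dim W')$.*

*Proof.* For a matrix $Y$, the determinant $\det(YY^\top)$ is the product of the squared distances from each row to the span of the preceding rows.

(a) Extend an orthonormal basis of $W'$ to one of $W$. Every row of $B^\top X$ has norm at most one, so every factor in the product is at most one.

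(b) Write $X'=XT$, where $T$ is square with the same singular values as $X'$. Write $Y=B^\top X=(YY^\top)^{1/2}Q$, where $Q$ has orthonormal rows. Then
$$\det(YTT^\top Y^\top)=\det(YY^\top)\det(QTT^\top Q^\top).$$
By Cauchy interlacing, the last factor is at most $\prod_{l\le\dim W}s_l^2$.

(c) In dimension at least two, $\ln|\cdot|$ is subharmonic. So if $\omega$ is uniform on the unit sphere and $\rho\ge0$,
$$\mathbb E\ln|y+\rho\omega|\ge\max\{\ln|y|,\ln\rho\}.\tag{7}$$
The second bound follows from the first, because the law of $|y+\rho\omega|$ is symmetric in $|y|$ and $\rho$.

Choose the basis of $W$ so that $B^\top u$ is supported on the last coordinate. Then only the last row is perturbed. The orthogonal complement of the other rows has dimension at least $p-(m-1)=2$, and the projection of $\zeta$ onto it is rotation invariant. Apply (7) in that complement.

(d) The rows of $B^\top G$ are independent standard Gaussian vectors. Applying (c) one row at a time gives $\mathbb E\,\Phi(W',X+\sigma G)\ge\Phi(W',X)$. For each further row, condition on the preceding ones. By (7), the mean logarithm of its squared distance to their span is at least $\mathbb E\ln(\sigma^2\chi_2^2)$. This is at least $-\lambda$, because $\mathbb E\ln\chi_2^2=\ln2-0.577\ldots>0$. ∎

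**Lemma 2.** *Given the past, a shared phase has $\mathbb E\hat r=r$ and $\mathbb E|\hat r|^2\le(d/k)(|r|^2+d)$. It is faithful with probability at least $1-3e^{-k/4}$.*

*Proof.* We have $h=Z^\top r+\xi$, where $\xi$ is centered and independent of $Z$. Both moment statements follow from $\mathbb EZZ^\top=(k/d)I$.

By [6, Lemma 2.2], for a unit vector $u$ and $k<d$, the probability that $|Z^\top u|^2\le\beta k/d$ with $\beta<1$ is at most $\exp(k(1-\beta+\ln\beta)/2)$. The same bound holds for the event $|Z^\top u|^2\ge\beta k/d$ with $\beta>1$. Also, $\mathbb P(|\xi|^2>4k)\le2^{k/2}e^{-k}$.

Take $\beta=1/4$ and $\beta=4$. With probability at least $1-3e^{-k/4}$,
$$\tfrac12\sqrt{k/d}\,|r|-2\sqrt k\le|h|\le2\sqrt{k/d}\,|r|+2\sqrt k.$$
These inequalities imply that the phase is faithful. ∎

## Appendix C: Proof of Theorem 2

Halt at the first unfaithful phase of any run. As before, this costs at most $1$. Let
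$$\mathcal B(\hat m)=L^3\big(N\hat m\sqrt\tau+d\sqrt{\hat mN\tau}\big).$$
A run with $k\ge d$ is never ended and costs at most $C\mathcal B(\hat m)$. Consider a run with $k<d$. In each shared phase,
$$q=\frac dk\Big(|Z^\top r|^2+\langle Z^\top r,\xi+\xi'\rangle+\langle\xi,\xi'\rangle\Big).$$
The three terms are uncorrelated, and $\mathbb Eq=|r|^2$. For $r\ne0$, the ratio $|Z^\top r|^2/|r|^2$ has law $\mathrm{Beta}(k/2,(d-k)/2)$, whose variance is at most $2k/d^2$. By (2),
$$\operatorname{Var}q\le\frac{d^2}{k}\Big(\frac{2|r|^4}{d^2}+\frac{2|r|^2}d+1\Big)\le578\gamma.$$
Let $M^*$ be the maximum absolute value of the martingale $\sum_i(q_i-|r_i|^2)$ during the run. Doob's inequality gives $\mathbb EM^*\le2\sqrt{578H\gamma}\le\Theta$.

Neither stopping rule applied before the last task of the run, and that task has at most $L$ phases. Therefore, for any guess $\hat m$,
$$J\le400\hat mL+L,\qquad\sum_i|r_i|^2\le400\hat mL\Theta+M^*+288dL.$$
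By Proposition 1, the conditional expected cost of the run is at most $C\mathcal B(\hat m)$.

If $\hat m\ge m$, then (6) holds for this run with $\hat m$ in place of $m$. By Markov's inequality, a stopping rule ends the run with conditional probability at most $(58+35)/400<1/4$.

Let $m_0$ be the smallest power of two that is at least $m$. Since $\sqrt2\,\mathcal B(\hat m)\le\mathcal B(2\hat m)\le2\mathcal B(\hat m)$,
$$\mathbb E[R]\le1+C\mathcal B(m_0)\Big(\sum_{j\ge1}2^{-j/2}+\sum_{j\ge0}4^{-j}2^j\Big)=O(\mathcal B(m)).\qquad∎$$

## Appendix D: Proof of Theorem 3

We use the standard hypercube argument [5; 9, Chapter 24]. Let $s\le d$, $T\ge s^2/16$ and $\Delta=\frac14\sqrt{s/T}$. Draw $\theta$ uniformly from $\{\pm\Delta\}^s\times\{0\}^{d-s}$, so that $|\theta|\le1$. We claim that every policy has expected regret at least $s\sqrt T/8$ over $T$ rounds.

Fix a coordinate $j\le s$. Let $P_\pm$ be the law of the history given $\theta_j=\pm\Delta$, and put $f_j=\sum_ta_{t,j}$ and $w_j=\mathbb E\sum_ta_{t,j}^2$. By convexity and the chain rule, the two KL divergences between $P_+$ and $P_-$ sum to at most $4\Delta^2w_j$. Hence $\int(\sqrt{dP_+}-\sqrt{dP_-})^2\le2\Delta^2w_j$. By Cauchy–Schwarz and $\mathbb Ef_j^2\le Tw_j$,
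$$|\mathbb E_+f_j-\mathbb E_-f_j|\le2\sqrt{2\Delta^2w_j}\sqrt{Tw_j}.$$
Since $\sum_jw_j\le T$, the expected reward is at most $\sqrt2\Delta^2T^{3/2}\le s\sqrt T/8$. The optimal reward is $s\sqrt T/4$, which proves the claim.

For the first term of the theorem, draw the tasks independently with $s=m$ and $T=\tau$. For the second, split the tasks into $m$ consecutive blocks of at least $\lfloor N/m\rfloor$ tasks each, and give each block one independent parameter with $s=d$. Both constructions have rank at most $m$. Use whichever gives the larger regret. ∎

## Appendix E: Proof of Theorem 4

### E.1 Definitions and Notations

All statements are for sufficiently large $d$. For a small constant $c_1\in(0,1]$, set
$$T=N\tau,\qquad w=\lceil d^{1/3}\rceil,\qquad M=\lceil e^w\rceil,\qquad\kappa=4\sqrt{w/d},$$
$$\alpha^2=\frac{32\ln T}d,\qquad A^4=\frac{c_1d^{7/3}}{N\ln^2d},\qquad\varepsilon=\frac A{\sqrt\tau},\qquad x=A\alpha.$$
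Then $T\le d^{13}$, and $\alpha$, $\varepsilon$ and $wx^2$ all tend to zero.

Draw $v_1,\dots,v_M$ independently from $\nu=\mathcal N(0,I/d)$, and let $\mathcal A=\{\pm v_j:j\le M\}$. By Gaussian tail bounds, with probability tending to one,
$$\tfrac12\le|v_j|^2\le2\ \text{ for all }j,\qquad|\langle v_i,v_j\rangle|\le\kappa\ \text{ for all }i\ne j.\tag{8}$$
The hard instance is $\theta_n=s_n\varepsilon b$, where $b$ is uniform on $\{v_1,\dots,v_M\}$ and the $s_n$ are independent uniform signs. Under (8), all mean rewards lie in $[-1,1]$. We bound the Bayes regret, so it suffices to consider deterministic policies.

For $\mu:\mathcal A\to\mathbb R$, let $Q^\mu$ be the law of the history when action $a$ has mean $s_n\mu(a)$ in task $n$, averaged over the signs. For any $b\in\mathbb R^d$, let $\mu_b(a)$ be $\varepsilon\langle a,b\rangle$ clipped to $[-\varepsilon\alpha,\varepsilon\alpha]$, and write $Q_b=Q^{\mu_b}$.

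Let $\mathcal E_b$ be the event that every action played satisfies $|\langle a,b\rangle|\le\alpha$. The clipped and unclipped likelihoods agree on $\mathcal E_b$. For $b=v_j$, every round on $\mathcal E_b$ has regret at least $\varepsilon/2-\varepsilon\alpha\ge\varepsilon/4$. It is therefore enough to find vectors satisfying (8) such that, for every policy,
$$\frac1M\sum_jQ_{v_j}(\mathcal E_{v_j})\ge\frac12.\tag{9}$$
The Bayes regret is then at least $T\varepsilon/8=NA\sqrt\tau/8$, which is the claimed bound.

### E.2 Intermediate Results

**Lemma 3.** *Suppose that on $\mathcal A$ we have $\sqrt\tau|\mu|\le x$, $\sqrt\tau|\mu'|\le x$ and $\sqrt\tau|\mu-\mu'|\le y$, where $x\le1$. If $q\ge2$ and $qxy\le1/16$, then*
$$\mathbb E_{Q^{\mu'}}\big[(dQ^\mu/dQ^{\mu'})^q\big]\le\exp(CNq^2x^2y^2).$$

*Proof.* First consider one task, with rewards $Y_t$. Let $u=\sum_t\mu(a_t)Y_t$ and $g=\sum_t\mu(a_t)^2$, and define $u',g'$ from $\mu'$. The log-likelihood ratio is
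$$\Lambda=\ln\cosh u-\ln\cosh u'-(g-g')/2.$$
The function $s\mapsto\ln\cosh\sqrt s$ is $\frac12$-Lipschitz, so $|\Lambda|\le\frac12|u-u'||u+u'|+xy$.

Under $Q^{\mu'}$, separate each reward into its mean and its noise. This gives $|u-u'|\le y(1+|Z_1|)$ and $|u+u'|\le2x(1+|Z_2|)$, where $Z_1$ and $Z_2$ are 1-sub-Gaussian martingale sums. Hence
$$|\Lambda|\le xy(3+Z_1^2+Z_2^2),\qquad\mathbb Ee^{(Z_1^2+Z_2^2)/8}\le\sqrt2.$$
Since $\mathbb E\Lambda\le0$,
$$\mathbb Ee^{q\Lambda}\le1+\tfrac12q^2\,\mathbb E\big[\Lambda^2e^{q|\Lambda|}\big]\le1+Cq^2x^2y^2.$$
This holds for every strategy within the task.

Now consider $N$ tasks in any fixed interleaving. For a partial history $h$ of one task, let $F(h)$ be the supremum of $\mathbb E[e^{q\Lambda}\mid h]$ over all ways of continuing that task. The likelihood factorizes over tasks, so the law of the next reward depends only on the action and on that task's own history. Thus $\prod_nF(h_n)$ is a supermartingale under $Q^{\mu'}$. It starts at most at $(1+Cq^2x^2y^2)^N$ and ends at $(dQ^\mu/dQ^{\mu'})^q$. ∎

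**Lemma 4.** *If (8) holds, every policy satisfies $\int Q_b(\mathcal E_b)\,\nu(db)\ge1-8/T$.*

*Proof.* Let $\mathbb P$ be the joint law of $b\sim\nu$ and a history drawn from $Q_b$. Let $F_j$ be the event that $v_j$ or $-v_j$ is ever played. Its probability does not depend on the mean rewards of these two actions.

Fix $j$ and write $b=b_\perp+g\,v_j/(|v_j|\sqrt d)$, where $g$ is standard normal and independent of $b_\perp\perp v_j$. Form $b'$ by replacing $g$ with an independent copy $g'$.

Set the means of $\pm v_j$ to zero in both $\mu_b$ and $\mu_{b'}$. By (8), Lemma 3 applies with $q=w$ and $y=\min\{2x,\ A\kappa\sqrt{2/d}\,|g-g'|\}$. Our choice of parameters gives
$$CNwx^2y^2=O(1/\ln d)\,(g-g')^2\le(g^2+g'^2)/8.$$
By Hölder's inequality,
$$e^{-g'^2/8}\,Q_b(F_j)\le e^{g^2/8}\,Q_{b'}(F_j)^{1-1/w}.$$

The event $|\langle v_j,b\rangle|>\alpha$ implies $g^2>16\ln T$. Multiply the last display by the indicator of the latter event and take expectations. Here $g'$ is independent of $b$, and $g$ is independent of $b'$. Moreover,
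$$\mathbb Ee^{-g'^2/8}=2/\sqrt5,\qquad\mathbb E\big[e^{g^2/8};\,g^2>16\ln T\big]\le\sqrt2\,T^{-2}.$$
Together with Jensen's inequality, these give
$$\mathbb P\big(F_j,\ |\langle v_j,b\rangle|>\alpha\big)\le2T^{-2}\,\mathbb P(F_j)^{1-1/w}.$$
Finally, $\sum_j\mathbb P(F_j)\le T$, so $\sum_j\mathbb P(F_j)^{1-1/w}\le M^{1/w}T\le4T$. Summing over $j$ proves the lemma. ∎

### E.3 Proof of Theorem 4

It remains to pass from $b\sim\nu$ to $b$ uniform on the vectors $v_j$. Let $\ell_b=dQ_b/dQ_0$ and
$$f_b=\min\{\ell_b,e^{w/5}\}\,\mathbf 1_{\mathcal E_b}.$$
These are functions of $b$, the actions and the rewards, and they do not otherwise depend on the policy.

For $c_1$ small enough, Lemma 3 with $\mu'=0$ and $q=2$ gives $\mathbb E_{Q_0}\ell_b^2\le e^{CNx^4}\le e^{w/10}$. Since $\ell-\min\{\ell,e^{w/5}\}\le\ell^2e^{-w/5}$,
$$Q_b(\mathcal E_b)-e^{-w/10}\le\mathbb E_{Q_0}f_b\le Q_b(\mathcal E_b).\tag{10}$$

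Fix a reward vector $Y\in\mathbb R^T$ and one of the $(2M)^T$ sequences of signed action indices. Condition on the vectors $v_j$ that this sequence uses, of which there are at most $T$. For the other indices, the values $f_{v_j}$ are independent, lie in $[0,e^{w/5}]$, and have mean $\int f_b\,\nu(db)$. Since $Te^{w/5}/M\le1/20$, Hoeffding's inequality shows that
$$\frac1M\sum_jf_{v_j}\ge\int f_b\,\nu(db)-\frac1{10}\tag{11}$$
fails with probability at most $\exp(-(M-T)e^{-2w/5}/200)$. After a union bound over all sequences, the failure probability for this $Y$ is still at most $e^{-w}$.

By Fubini's theorem and Markov's inequality, we can fix vectors $v_1,\dots,v_M$ satisfying (8) with the following property. Inequality (11) holds for all action sequences, except when $Y$ lies in a set of standard Gaussian measure at most $2e^{-w}$. This choice does not depend on the policy.

Under $Q_0$, the reward vector is standard Gaussian for every policy. Combining (10), (11) and Lemma 4,
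$$\frac1M\sum_jQ_{v_j}(\mathcal E_{v_j})\ge1-\frac8T-e^{-w/10}-\frac1{10}-2e^{-4w/5}\ge\frac12.$$
This is (9), and the theorem follows. ∎
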